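\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}
\title{A Depth Hierarchy for Random-Kernel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We separate every depth of a random-kernel network from all smaller depths in Monte Carlo sample complexity. For ReLU and one explicit sampling measure, a target of frequency $m$ on an $n$-dimensional slice needs $O(nm^4)$ samples at depth $l$. Smaller depths need $(\Theta(m/n))^{n-1}$ features, even when their parameters, outer activations and coefficients are optimized. For a class of analytic generators including $\tanh$, we prove a hierarchy for every continuous input density in $\R^d$, with $m^{2+o(1)}$ samples against $\Omega(m^{d-2})$ features.
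\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A random feature model samples nonlinear functions of the input and fits a linear combination of them \cite{RR}. Compositional kernels \cite{CS,DFS} bring depth into this setting without adding trainable layers. The random-kernel networks of Tian \cite{Tian} combine the two constructions. One generator and one sampling measure determine a sequence of kernels, and features are sampled from the last layer. The main theorem of \cite{Tian} compares depths two and one. It asserts that the ratio of their sample complexities grows like $m_*^2$, where $m_*$ is a slope parameter of the construction.

For ordinary networks, Eldan and Shamir \cite{ES} and Daniely \cite{Dan} separated two hidden layers from one exponentially, and Bortolotto, Ganacim and Oliveira \cite{BGO} did so for Gaussian inputs and bounded weights. Telgarsky \cite{Tel} separated depths that are far apart. Safran \cite{Saf} recently separated all adjacent depths of ReLU networks, using inputs at exponential distance from the origin. For random ReLU features, Sun, Gilbert and Tewari \cite{SGT} showed that a composition of two functions of polynomial RKHS norm may require exponential norm to approximate. These results do not give a hierarchy for random-kernel networks, whose inner layers are all generated by the same measure. We know of no earlier separation in this model in which the shallower depth exceeds one.

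In this paper we obtain such a separation at every depth. Let $N_l$ be the number of samples needed at depth $l$ for a fixed $L^2$ accuracy. Let $W_j$ be the number of features needed at depth $j$ when each feature may use any parameter and any continuous outer function. Thus $W_j\le N_j$. For ReLU in dimension $n+1$ we construct one sampling measure such that, for each $l\ge2$ and $m\ge8n$, an explicit target on a slice satisfies
\[
N_l\lesssim nm^4,\qquad
\frac1{100n}\Big(\frac m{2n}\Big)^{n-1}\le W_j\le\Big(\frac{34m}{n}\Big)^{n-1}
\quad(1\le j<l)
\]
(Theorem~\ref{thm:relu}). The quadratic ratio is replaced by a power whose exponent grows with the dimension. Already at $m=8n$, the comparison is $O(n^5)$ against $4^{n-1}/(100n)$.

The hierarchy also occurs without tuning the parameters or the input distribution. For analytic generators such as $\tanh$, the logistic function and the Gaussian, Theorem~\ref{thm:analytic} gives
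\[
N_l\lesssim m^2\log^4m,\qquad W_j\gtrsim m^{d-2}\quad(1\le j<l).
\]
This holds for almost every member of a fixed family of sampling measures, and simultaneously for all depths and all continuous input densities on $\R^d$. Finally, for every bounded generator admitted in \cite{Tian}, Theorem~\ref{thm:every} makes $W_1$ arbitrarily large while $N_2=O(\log(1/\epsilon))$ at accuracy $\epsilon$. In this last generality we treat only depths two and one.

As in \cite{Tian}, the networks being compared share the sampling measure that defines their inner kernels. Remark~\ref{rem:collapse} explains why a restriction of this kind is necessary.

\textbf{Organization.} Section~\ref{sec:2} recalls the model and proves the inequality behind our lower bounds. Section~\ref{sec:3} treats ReLU, with explicit constants. Section~\ref{sec:4} treats analytic generators and then arbitrary bounded Lipschitz generators.

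\section{Compositional Kernels and Feature Counts}\label{sec:2}

We begin with the model of \cite{Tian} and three ways of counting its features.

\textbf{Settings.} Let $K\colon\R\times\R\to\R$ be measurable and uniformly Lipschitz in its first argument. Let $\rho$ be a probability measure on $Z=\R^d\times\R\times\R$, whose points are written $z=(a,b,t)$. We assume that $K$ is bounded, or that $K$ is ReLU and $\rho$ has compact support. Starting from $K^{(0)}(x,x')=\ip x{x'}$, define on $\R^d$
\[
\psi^{(l)}_z(x)=K\big(K^{(l-1)}(a,x)+b,t\big),\qquad
K^{(l)}(x,x')=\int_Z\psi_z^{(l)}(x)\psi_z^{(l)}(x')\,d\rho(z).
\]
The RKHS $\mathcal H^{(l)}$ consists of the functions $\int c(z)\psi_z^{(l)}\,d\rho(z)$ with $c\in L^2(\rho)$.

Fix an input distribution $\mu$, write $\|\cdot\|$ for the norm of $L^2(\mu)$, and let $z_1,z_2,\dots$ be independent samples from $\rho$. Given $f$ and $\epsilon>0$, we define the following numbers, with $\min\emptyset=\infty$.
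\begin{itemize}
\item $N_l^{\mathrm{mc}}(f,\epsilon)$ is the least $N$ for which some $c\in L^2(\rho)$ satisfies
\[
\E\Big\|f-\frac1N\sum_{i=1}^Nc(z_i)\psi^{(l)}_{z_i}\Big\|^2\le\epsilon^2.
\]
\item $N_l(f,\epsilon)$ is the least $N$ for which trained coefficients achieve
\[
\E\min_{\alpha\in\R^N}\Big\|f-\sum_{i=1}^N\alpha_i\psi^{(l)}_{z_i}\Big\|^2\le\epsilon^2.
\]
\item $W_l(f,\epsilon)$ is the least $N$ for which there are $a_i\in\R^d$ and continuous $F_i\colon\R\to\R$ with
\[
\Big\|f-\sum_{i=1}^NF_i\big(K^{(l-1)}(a_i,\cdot)\big)\Big\|\le\epsilon.
\]
We write $W_{<l}$ when each summand may come from any depth smaller than $l$.
\end{itemize}
Then $W_l\le N_l\le N_l^{\mathrm{mc}}$. If $f=\int c\,\psi_z^{(l)}d\rho$, independence gives
\begin{equation}\label{eq:mc}
N_l^{\mathrm{mc}}(f,\epsilon)\le\Big\lceil\epsilon^{-2}\int_Z\|c(z)\psi^{(l)}_z\|^2\,d\rho(z)\Big\rceil.
\end{equation}

\begin{rem}
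The shallow estimate in \cite{Tian} is deduced from a variance bound like \eqref{eq:mc}. Such a bound gives a sufficient sample size, not a necessary one, and we do not use that estimate. All our lower bounds concern $W_j$. They therefore also apply when the last layer is sampled from a different law or chosen with knowledge of the target. This matters because our measures $\rho$ are singular, so $N_j$ may be infinite merely because $\rho$ has small support.
\end{rem}

Let $\B$ be the closed unit ball of $\R^n$, $n\ge2$, with normalized Lebesgue measure, and let $\xi,\eta$ be independent uniform points of $\B$. For a continuous function $T(\xi,\eta)$, put $\|T\|_2^2=\E|T|^2$, and let $\|T\|_{\op}$ be the norm of the integral operator on $L^2(\B)$ with kernel $T$. Testing against constants gives $|\E T|\le\|T\|_{\op}$.

The next lemma combines the polynomial projection of ridge functions \cite{Pet,Mai} with a rank estimate. It is close in spirit to the argument of \cite{Dan}, but assumes no bound on the summands.

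\begin{lem}\label{lem:rank}
Suppose that each $T(\cdot,\eta)$ is within $\delta$, in $L^2(\B)$, of a polynomial of degree at most $k$. If $G(\xi,\eta)=\sum_{i=1}^NF_i(\ip{e_i}\xi,\eta)$, with $e_i\in\R^n$ and $F_i$ continuous, then
\[
\|T-G\|_2^2\ge\|T\|_2^2-\delta^2-(Nk+1)\|T\|_{\op}^2.
\]
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2(\B)$ onto polynomials of degree at most $k$. For a unit vector $e$, consider conditional expectation given $s=\ip e\xi$. In coordinates $\xi=(s,\xi')$, it sends $s^p(\xi')^\alpha$ to a multiple of $s^p(1-s^2)^{|\alpha|/2}$, and to zero if $|\alpha|$ is odd. It thus preserves the range of $\Pi$, and, being self-adjoint, commutes with $\Pi$. Hence $\Pi$ sends functions of $s$ to polynomials in $s$ of degree at most $k$.

It follows that $\Pi G(\cdot,\eta)$ always lies in
\[
V=\operatorname{span}\{1,\ \ip{e_i}\xi^p:\ 1\le i\le N,\ 1\le p\le k\},\qquad\dim V\le Nk+1.
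\]
Let $\Pi_V$ be the orthogonal projection onto $V$, and let both projections act in $\xi$. The projection $\Pi-\Pi_V$ annihilates $G$, so
\[
\|T-G\|_2^2\ge\|\Pi T\|_2^2-\|\Pi_VT\|_2^2.
\]
The first term is at least $\|T\|_2^2-\delta^2$. The second equals $\sum_h\|T^*h\|^2_{L^2(\B)}$, summed over an orthonormal basis of $V$, and is at most $(Nk+1)\|T\|_{\op}^2$.
\end{proof}

We also use two classical facts.
\begin{itemize}
\item[(P1)] A polynomial of degree at most $k$ on $\R^n$ is a sum of $\binom{k+n-1}{n-1}$ polynomial ridge functions, that is, functions $F(\ip ey)$ with $F$ a polynomial \cite{Pin}.
\item[(P2)] An $L$-Lipschitz function on $\B$ is uniformly within $C_nL/k$ of a polynomial of degree at most $k$ (Jackson's theorem \cite{NS}).
\end{itemize}

\section{A Hierarchy on Slices: The ReLU Case}\label{sec:3}

In this section $K(s,t)=\sigma(s)=\max\{s,0\}$, and we omit $t$. Let $d=n+1\ge3$, fix a unit vector $v\in\R^d$, and identify $v^\perp$ with $\R^n$.

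The proof has three steps. We first choose $\rho$ so that, until a ReLU switches off, each layer preserves the component of the input in $v^\perp$ and changes only its effective height along $v$. We then find a slice on which the first switch occurs in layer $l-1$. On that slice, depth $l$ has radial features, whereas smaller depths have only ridge features. Lemma~\ref{lem:rank} then gives the separation.

Let $\omega$ be uniform on the unit sphere of $v^\perp$ and $\tau$ uniform on $[0,1]$. Set
\begin{gather*}
U=2n,\qquad\theta=\frac1{2U},\qquad R^2=\frac n{1-\theta},\\
\gamma=(1-\theta)UR\,\E\sigma(\omega_1),\qquad
V_\tau=2(1-\theta)U^2-\gamma\big(\tau+\tfrac12\big).
\end{gather*}
Define a random pair
\[
(w,h)=\begin{cases}(R\omega,U)&\text{with probability }1-\theta,\\
(0,V_\tau)&\text{with probability }\theta.\end{cases}
\]
Put $A=(\E h^2)^{1/2}$ and $\Lambda=\E h$, and let $\rho$ be the law of
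\begin{equation}\label{eq:rho}
(a,b)=(Av+w,\ h-A^2).
\end{equation}
This measure depends only on $n$ and $v$.

We have $U\ge4$, $\theta\le1/8$ and $R^2\le U$. Since $\E\sigma(\omega_1)\le1/(2\sqrt n)$, we also have $0<\gamma\le U$. Consequently
\begin{equation}\label{eq:moments}
U\le h\le2U^2,\qquad\Lambda\ge U,\qquad\E w=\E(hw)=0,\qquad\E(ww^{\mathsf T})=I_{v^\perp}.
\end{equation}

Say that a point $x$ has \emph{state $(q,y)\in\R\times v^\perp$ at level $k$} if
\[
K^{(k)}(Av+w',x)=A^2-q+\ip{w'}y\qquad\text{for all }w'\in v^\perp,\ |w'|\le R.
\]
For $z$ as in \eqref{eq:rho}, this implies
\begin{equation}\label{eq:feature}
\psi_z^{(k+1)}(x)=\sigma\big(h-q+\ip wy\big).
\end{equation}

\begin{lem}\label{lem:state}
Each point $Av+w'$, with $w'\in v^\perp$ and $|w'|\le R$, has state $(0,w')$ at every level. If $x$ has state $(q,y)$ at level $k$ and $q+R|y|\le U$, then it has state $(\Lambda q,y)$ at level $k+1$.
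\end{lem}

\begin{proof}
The first assertion is immediate at level $0$. Assume it at level $k$. The arguments of $\sigma$ in \eqref{eq:feature} are nonnegative at $x$ by hypothesis, and at $Av+w'$ because $R^2\le U$. By \eqref{eq:moments},
\begin{align*}
K^{(k+1)}(Av+w',x)&=\E\big[(h+\ip w{w'})(h-q+\ip wy)\big]\\
&=A^2-\Lambda q+\ip{w'}y.
\end{align*}
This is the second assertion at level $k$. Applied to the points $Av+w'$ themselves, it gives the first assertion at level $k+1$.
\end{proof}

For $l\ge2$, consider the slice
\[
X_l=\{s_lv+y:\ y\in\B\},\qquad s_l=A-U\Lambda^{2-l}/A,
\]
and write $z_\tau=(Av,V_\tau-A^2)$.

\begin{lem}\label{lem:slice}
On $X_l$ the following hold.
\begin{enumerate}
\item For $1\le j<l$, the functions $F(K^{(j-1)}(a,\cdot))$, with $a\in\R^d$ and $F$ continuous, are exactly the continuous ridge functions of $y$.
\item $\psi^{(l)}_{z_\tau}(s_lv+y)=\gamma\,\sigma(|y|-\tau)$.
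\end{enumerate}
\end{lem}

\begin{proof}
At level $0$, the point $x=s_lv+y$ has state $(U\Lambda^{2-l},y)$. For $k\le l-3$,
\[
U\Lambda^{k+2-l}+R|y|\le1+\sqrt U\le U.
\]
By Lemma~\ref{lem:state}, $x$ has state $(U\Lambda^{k+2-l},y)$ at each level $k\le l-2$. Moreover, for $1\le k\le l-2$ and $z$ in the support of $\rho$, the feature $\psi_z^{(k)}$ is affine on $X_l$. Integrating against $\psi_z^{(k)}(a)\,d\rho(z)$ shows that $K^{(k)}(a,\cdot)$ is affine on $X_l$ for every $a\in\R^d$. This is also true for $k=0$. The choices $a=Av+w'$ supply every direction in $v^\perp$, which proves (1).

At level $l-2$ the state is $(U,y)$. Thus $\psi_z^{(l-1)}(x)$ equals $\sigma(R\ip\omega y)$ on the first part of $\rho$ and $V_\tau-U$ on the second, while $\psi_z^{(l-1)}(Av)=h$. Therefore
\begin{align*}
K^{(l-1)}(Av,x)&=\gamma|y|+\theta\,\E[V_\tau(V_\tau-U)]\\
&=\gamma|y|+A^2-(1-\theta)U^2-\tfrac12\E V_\tau\\
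&=\gamma|y|+A^2-2(1-\theta)U^2+\gamma/2.
\end{align*}
Adding the bias $V_\tau-A^2$ gives $\gamma(|y|-\tau)$, which proves (2).
\end{proof}

We take $\sin(m|y|^2)$ as the target. A radial sine is also used in \cite{BGO}, and ridge approximation of radial functions in fixed dimension is studied in \cite{KLM}. We need a bound with explicit dependence on $n$ and no restriction on the summands.

\begin{lem}\label{lem:ridge}
Let $m$ be an integer and $0<\alpha<1$, and assume $\lambda:=2m\alpha(1-\alpha)\ge4n$. Put $y=\alpha\xi+(1-\alpha)\eta$. If a sum $g$ of $N$ continuous ridge functions satisfies $\E|g(y)-\sin(m|y|^2)|^2\le1/4$, then
\[
N\ge\frac1{50m}\Big(\frac\lambda n\Big)^n.
\]
\end{lem}

\begin{proof}
Up to unimodular factors depending only on $\xi$ or only on $\eta$, the kernel $e^{im|y|^2}$ equals $e^{i\lambda\ip\xi\eta}$. By Plancherel's theorem and the inequality $\Gamma(n/2+1)\le(n/2)^{n/2}$, its operator norm is at most
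\[
\frac{(2\pi/\lambda)^{n/2}}{\operatorname{vol}(\B)}
=\Big(\frac2\lambda\Big)^{n/2}\Gamma\Big(\frac n2+1\Big)\le\Big(\frac n\lambda\Big)^{n/2}.
\]
So $T=\sin(m|y|^2)$ has $\|T\|_{\op}^2\le(n/\lambda)^n\le1/16$. The same estimate at frequency $2m$ gives $|\E\cos(2m|y|^2)|\le1/8$, whence $\|T\|_2^2\ge7/16$.

Taylor's formula for the sine gives a polynomial $P$ of degree at most $6m$ with
\begin{equation}\label{eq:taylor}
\sup_{y\in\B}|\sin(m|y|^2)-P(y)|\le\frac{m^{3m}}{(3m)!}\le\Big(\frac e3\Big)^{3m}\le\Big(\frac34\Big)^m.
\end{equation}
Since $m\ge2\lambda\ge16$, Lemma~\ref{lem:rank} applies with $k=6m$ and $\delta^2\le1/200$. It yields
\[
\frac14\ge\frac7{16}-\frac1{200}-\frac1{16}-6mN\Big(\frac n\lambda\Big)^n,
\]
which is the assertion.
\end{proof}

\begin{thm}[Exponential hierarchy for ReLU]\label{thm:relu}
Let $n\ge2$, and let $\rho$ be given by \eqref{eq:rho}. For all integers $l\ge2$ and $m\ge8n$ there is $f\in\mathcal H^{(l)}$ with $f(s_lv+y)=\sin(m|y|^2)$ on $X_l$ and with the following properties.
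\begin{enumerate}
\item For every distribution $\mu$ on $X_l$ and every $\epsilon>0$,
\[
N_l^{\mathrm{mc}}(f,\epsilon)\le\lceil4nm^4/\epsilon^2\rceil.
\]
\item Let $\mu$ be the law of the midpoint of two independent uniform points of $X_l$. For $(3/4)^m\le\epsilon\le1/2$ and $1\le j<l$,
\[
\frac1{100n}\Big(\frac m{2n}\Big)^{n-1}\le W_{<l}(f,\epsilon)\le W_j(f,\epsilon)\le\Big(\frac{34m}n\Big)^{n-1}.
\]
\item Let $\mu$ be uniform on $X_l$, and let $m\ge4n^2$. For $\epsilon\le1/4$,
\[
W_{<l}(f,\epsilon)\ge\frac1{50m}\Big(\frac m{n^2}\Big)^n.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $F(r)=\sin(mr^2)$. Since $F(0)=F'(0)=0$,
\[
F(r)=\int_0^1F''(\tau)\sigma(r-\tau)\,d\tau\qquad(0\le r\le1).
\]
Set $c(z_\tau)=F''(\tau)/(\theta\gamma)$ and $c=0$ elsewhere. By Lemma~\ref{lem:slice}(2), the function $f=\int c\,\psi_z^{(l)}d\rho$ has the required restriction to $X_l$. Also,
\[
(1-\tau)|F''(\tau)|\le2m+4m^2\tau^2(1-\tau)\le2m+\tfrac{16}{27}m^2\le m^2.
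\]
The integral in \eqref{eq:mc} is therefore at most $m^4/\theta=4nm^4$. This proves (1).

By Lemma~\ref{lem:slice}(1), any sum of $N$ features of depths smaller than $l$ is a sum of $N$ ridge functions on $X_l$. Lemma~\ref{lem:ridge} with $\alpha=1/2$ gives the lower bound in (2). Conversely, every continuous ridge function is available at each depth $j<l$. By \eqref{eq:taylor} and (P1),
\[
W_j(f,\epsilon)\le\binom{6m+n-1}{n-1}\le\Big(\frac{e(6m+n-1)}{n-1}\Big)^{n-1}\le\Big(\frac{34m}n\Big)^{n-1}.
\]

For (3), take $\alpha=1/n$, so that $\lambda\ge m/n\ge4n$. The density of $\alpha\xi+(1-\alpha)\eta$ relative to the uniform law on $\B$ is at most $(1-1/n)^{-n}\le4$. A squared error of at most $1/16$ for the uniform law thus implies the hypothesis of Lemma~\ref{lem:ridge}.
\end{proof}

The upper bound in (2) shows that the smaller depths can approximate the target, and it determines their cost up to a factor $C^n$. The exponent $n-1$ is optimal among targets of slope $O(m)$: by (P1) and (P2), each such target has $W_j=O(m^{n-1})$ for fixed $n$ and $\epsilon$. The same proof works for the bounded generator $\min\{\sigma,8n^2\}$, since every feature evaluated in it, apart from the arbitrary factors $\psi_z^{(k)}(a)$, is at most $2U^2$.

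\begin{rem}[Comparison with ordinary ReLU networks]
Safran's hierarchy \cite{Saf} also uses regions on which a layer acts affinely. His competitor may optimize every layer, while ours has fixed inner kernels and an unrestricted last layer. Our theorem therefore makes no claim about ordinary networks of larger depth. In our setting the support of $\rho$ and all the slices lie within a radius polynomial in $n$, independently of $l$ and $m$. The slices do accumulate exponentially fast as $l$ grows. The next section removes the need for special slices.
\end{rem}

\section{Depth Hierarchy for General Generators}\label{sec:4}

An analytic generator has no affine pieces, so we need a different mechanism. We will use the features of a hidden layer as coordinates on the input space. In these coordinates the next layer consists of ridge functions, once one coordinate is fixed, while deeper kernels have curved level sets.

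Let $K$ be bounded, and write $\phi=K(\cdot,t_+)$ for a fixed $t_+$.

Assumptions:
\begin{itemize}
\item[(B1)] $\phi$ extends to a bounded holomorphic function on a strip $|\operatorname{Im}s|<\kappa$.
\item[(B2)] $|\phi'(s)|\le Ce^{-c|s|}$ on $\R$, for some $C,c>0$.
\item[(B3)] $\phi>0$ and $\phi'>0$ at some real point.
\end{itemize}
Condition (B3) corresponds to (A3) of \cite{Tian}. All three hold for $\tanh$, the logistic function, the error function and $K(s,t)=e^{-(s-t)^2}$.

Let $d=n+1\ge3$. Let $\nu$ be the probability measure on $\R$ with density proportional to $(2+|b|)^{-1}\log^{-2}(2+|b|)$. For parameters
\[
\vartheta=(a_1,b_1,\dots,a_d,b_d,\theta)\in(\R^d\times\R)^d\times(0,1),
\]
put $v=a_d$ and
\begin{equation}\label{eq:rho2}
\rho=\frac{1-\theta}d\sum_{i=1}^d\delta_{(a_i,b_i,t_+)}+\theta\,\delta_v\otimes\nu\otimes\delta_{t_+}.
\end{equation}
The targets are
\[
f_{l,m}(x)=\cos\big(mK^{(l-1)}(v,x)\big),\qquad l\ge2.
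\]
We first estimate their cost at depth $l$.

\begin{lem}\label{lem:upper}
For every $\epsilon>0$ and all sufficiently large $m$,
\[
N_l(f_{l,m},\epsilon)\le C\theta^{-1}m^2\log^4m.
\]
Here $C$ depends only on $\phi$, and the input distribution is arbitrary.
\end{lem}

\begin{proof}
Constants in this proof depend only on $\phi$. The values of $K^{(l-1)}$ lie in $I=[-s_*,s_*]$, where $s_*=\sup_\R\phi^2$. Let $M=\lceil C_0m\log m\rceil$, with $C_0$ to be chosen. Suppose a finite set $\Sigma\subset\R$ has at least $M$ points in each interval $[i,i+1)$, $-M\le i<M$. We claim that $\cos(ms)$ is within $2^{-m}$, uniformly on $I$, of $\operatorname{span}\{\phi(s+b):b\in\Sigma\}$.

Let $\lambda$ be a real measure on $I$ of total variation at most one that annihilates this span, and put $L(\zeta)=\int e^{i\zeta s}d\lambda(s)$. By the Hahn--Banach theorem, it suffices to show $|L(m)|\le2^{-m}$.

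The function $G(b)=\int\phi(s+b)\,d\lambda(s)$ is holomorphic and bounded by $C$ on the strip, and it vanishes on $\Sigma$. For real $b_0$, the map $b\mapsto\tanh(\pi(b-b_0)/(4\kappa))$ takes the strip conformally onto the unit disc. Applying Schwarz's lemma repeatedly, with $M$ zeros within distance one of $b$, gives
\[
|G(b)|\le C\big(\tanh(\pi/(4\kappa))\big)^M\qquad(-M\le b\le M).
\]
By (B2), $|G(b+1)-G(b)|\le Ce^{-c|b|}$ on $\R$. Together these estimates give
\[
\int_\R|G(b+1)-G(b)|\,db\le Ce^{-cM}.
\]
The Fourier transform of $G(\cdot+1)-G$ is $\widehat\chi L$, where $\chi=\phi(\cdot+1)-\phi$. The function $\chi$ is integrable. It is nonzero, because otherwise $\phi'$ would be periodic and would vanish by (B2). Hence $|L|\le Ce^{-cM}$ on a fixed compact interval $J$ on which $\widehat\chi\ne0$.

The Taylor polynomial $Q$ of $L$ at zero of degree $D-1$ satisfies $|L(\zeta)-Q(\zeta)|\le(es_*|\zeta|/D)^D$ for real $\zeta$. Chebyshev's growth inequality gives $|Q(m)|\le(Cm)^D\max_J|Q|$. Thus, for some $C_1\ge1$,
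\[
|L(m)|\le(C_1m)^De^{-cM}+2(C_1m/D)^D.
\]
Take $D=\lceil8C_1m\rceil$ and then $C_0$ large. For $m\ge2$, each term is at most $2^{-m-1}$. This proves the claim.

Each of the $2M$ intervals has $\nu$-measure at least $c/(M\log^2M)$. Draw $\lceil C\theta^{-1}M^2\log^2M\rceil$ samples from $\rho$. For $C$ large, the number that come from the second part of \eqref{eq:rho2} and have bias in a given interval is binomial with mean at least $2M$. These biases are almost surely distinct. By Chernoff's bound, they form a set $\Sigma$ as above except with probability at most $2Me^{-M/4}$. The corresponding features are $\phi(K^{(l-1)}(v,\cdot)+b)$, $b\in\Sigma$. Since $|f_{l,m}|\le1$, the expected squared error is at most $4^{-m}+2Me^{-M/4}$, which tends to zero.
\end{proof}

We now construct the coordinates. Put $p_i^{(k)}(x)=K^{(k)}(a_i,x)$ and $p^{(k)}=(p_1^{(k)},\dots,p_d^{(k)})$. With $H(s,s')=\int\phi(s+b)\phi(s'+b)\,d\nu(b)$, the kernel recursion reads
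\begin{equation}\label{eq:rec}
\begin{split}
K^{(k+1)}(a,x)={}&\frac{1-\theta}d\sum_{i=1}^d\phi\big(p_i^{(k)}(a)+b_i\big)\phi\big(p_i^{(k)}(x)+b_i\big)\\
&+\theta H\big(p_d^{(k)}(a),p_d^{(k)}(x)\big).
\end{split}
\end{equation}
Let $\Phi_1$ be the identity map of $\R^d$. For $j\ge2$, let
\[
\Phi_j=\big(\phi(p_1^{(j-2)}+b_1),\dots,\phi(p_n^{(j-2)}+b_n),\ p_d^{(j-2)}\big).
\]
Write $u=\Phi_j(x)=(\bar u,u_d)\in\R^n\times\R$. By \eqref{eq:rec}, for every $a\in\R^d$ there are $e_a\in\R^n$ and a continuous function $h_a$ such that
\begin{equation}\label{eq:chart}
K^{(j-1)}(a,x)=\ip{e_a}{\bar u}+h_a(u_d).
\end{equation}

For smooth maps $\Phi\colon\R^d\to\R^d$ and $P\colon\R^d\to\R$, call $x$ \emph{regular for $(\Phi,P)$} if $D\Phi(x)$ is invertible and the Hessian in $\bar u$ of the locally defined function $P\circ\Phi^{-1}$ is invertible at $\Phi(x)$.

\begin{lem}\label{lem:regular}
For almost every $\vartheta$ and all $1\le j<l$, almost every $x\in\R^d$ is regular for $(\Phi_j,p_d^{(l-1)})$.
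\end{lem}

\begin{proof}
Fix $j<l$. Formula \eqref{eq:rec} makes sense for all real $\theta$. By (B1), $H$ is real analytic, so $\Phi_j$ and $p_d^{(l-1)}$ are jointly real analytic in $(\vartheta,x)$ on a Euclidean space. Put $\Delta=\det D\Phi_j$. By the chain rule, $\Delta^3$ times the Hessian in question is a polynomial in the first and second derivatives of $\Phi_j$ and $p_d^{(l-1)}$. Multiplying the Hessian determinant by $\Delta^{3n+1}$ therefore gives an analytic function whose zeros are exactly the nonregular pairs $(\vartheta,x)$. A nonzero analytic function vanishes only on a null set. By Fubini's theorem and countability, it suffices to find one regular pair. We find it at $\theta=0$.

Since $\phi$ is bounded, analytic and nonconstant, $\phi''$ has isolated zeros. By (B3), there is an open interval $J$ on which $\phi>0$, $\phi'>0$ and $\phi''\ne0$. Take $s_0\in J$, put $g=\phi(s_0)^2$, and let all $b_i$ equal $b=s_0-g$. Choose $a_1,\dots,a_d$ with Gram matrix $g\mathbf1\mathbf1^{\mathsf T}+\delta I$, where $\delta>0$, and take $x=a_1$.

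Let $G_k=(K^{(k)}(a_i,a_r))_{i,r}$, and let $B_k=\phi(G_k+b)$, computed entrywise. Then
\[
G_{k+1}=d^{-1}B_k^2,\qquad p^{(k+1)}=\Theta_k\circ p^{(k)},\qquad\Theta_k(p)=d^{-1}B_k\,\phi(p+b).
\]
For $\delta=0$, every entry of every $G_k$ equals $g$. So for small $\delta>0$, all entries of $G_k+b$ lie in $J$ for $k\le l$. As $\phi$ is positive and strictly increasing on $J$, induction shows that each of these $G_k$ and $B_k$ has the form $\alpha\mathbf1\mathbf1^{\mathsf T}+\beta I$ with $\alpha,\beta>0$. In particular, $B_k$ is invertible and has positive entries.

The vector $p^{(k)}(a_1)$ is the first column of $G_k$. At this vector, $D\Theta_k$ is invertible with positive entries, and each component of $\Theta_k$ has a definite diagonal Hessian with the sign of $\phi''$ on $J$. Since $p^{(0)}$ is an invertible linear map, $D\Phi_j(a_1)$ is invertible.

Write $p_d^{(l-1)}=\Psi\circ p^{(j-1)}$, where $\Psi$ is the last component of $\Theta_{l-2}\circ\dots\circ\Theta_{j-1}$. This composition is nonempty because $j<l$. For a scalar function $Y$,
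\[
\Hess(Y\circ\Theta_k)=(D\Theta_k)^{\mathsf T}(\Hess Y)D\Theta_k+\sum_i(\partial_iY)\Hess(\Theta_k)_i.
\]
It follows by induction that, at $p^{(j-1)}(a_1)$, the function $\Psi$ has positive partial derivatives and a definite Hessian with the sign of $\phi''$.

Finally, for fixed $u_d$, the vector $p^{(j-1)}$ is an injective affine function of $\bar u$. This is clear for $j=1$. For $j\ge2$ it follows from
\[
p^{(j-1)}=d^{-1}B_{j-2}\big(\bar u,\phi(u_d+b)\big).
\]
The Hessian in $\bar u$ is therefore definite, and the pair is regular.
\end{proof}

\begin{lem}\label{lem:chirp}
Suppose almost every point is regular for $(\Phi,P)$. Let $\mu$ have a lower semicontinuous density, and let $0<\epsilon<1/\sqrt2$. There is $c_0>0$ such that the following holds for all large $m$. If
\[
g(x)=\sum_{i=1}^NF_i\big(\ip{e_i}{\bar u},u_d\big),\qquad u=\Phi(x),
\]
with $F_i$ continuous, and $\|g-\cos(mP)\|\le\epsilon$, then $N\ge c_0m^{n-1}$.
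\end{lem}

\begin{proof}
Choose $\beta$ with $2\epsilon^2<\beta<1$. The regular set is open and has full measure. We can thus find finitely many disjoint open cubes $Q$, of total $\mu$-measure greater than $\beta$, such that $\Phi$ is a diffeomorphism on a neighborhood of each $\overline Q$ consisting of regular points. For each cube, set $S=P\circ\Phi^{-1}$ near $\Phi(\overline Q)$. Let $w$ be the density of the image of $\mu|_Q$, extended by zero outside $\Phi(Q)$, and put
\[
w_r(u)=\inf_{|u'-u|\le2r}w(u').
\]
Lower semicontinuity gives $w_r\uparrow w$ as $r\downarrow0$.

Fix $r$ so small that $\sum_Q\int w_r>\beta$. By compactness, we may also arrange that the phases
\[
\varphi_u(y)=S\big(u+r(y,0)\big),\qquad u\in\Phi(Q),\quad|y|\le3,
\]
are defined, have derivatives of each order bounded uniformly in $u$, and satisfy
\begin{equation}\label{eq:grad}
|\nabla\varphi_u(y)-\nabla\varphi_u(y')|\ge c|y-y'|.
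\end{equation}
Indeed, for small $r$ the invertible Hessian of $S$ in $\bar u$ is almost constant on each of these balls. From now on, constants are independent of $u$, $m$ and $g$.

For $w_r(u)>0$, define
\[
T_u(\xi,\eta)=\cos\big(m\varphi_u(\xi+\eta)\big),\qquad
G_u(\xi,\eta)=g\circ\Phi^{-1}\big(u+r(\xi+\eta,0)\big).
\]
Translating the integration variable by $r(\xi+\eta,0)$ and averaging gives
\begin{equation}\label{eq:local}
\|g-\cos(mP)\|^2\ge\sum_Q\int w_r(u)\,\|T_u-G_u\|_2^2\,du.
\end{equation}

We bound $\|T_u\|_{\op}$ by H\"ormander's argument \cite{Hor}. Take a smooth $\chi\ge\mathbf1_\B$ supported in $\{|\xi|<2\}$. For $\eta\ne\eta'$ in $\B$, the function
\[
\xi\longmapsto\frac{\varphi_u(\xi+\eta)-\varphi_u(\xi+\eta')}{|\eta-\eta'|}
\]
has uniformly bounded derivatives, and its gradient has norm at least $c$ by \eqref{eq:grad}. Integrating by parts $n+1$ times,
\[
\Big|\int\chi(\xi)e^{im(\varphi_u(\xi+\eta)-\varphi_u(\xi+\eta'))}\,d\xi\Big|\le C(1+m|\eta-\eta'|)^{-n-1}.
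\]
Expanding the squared norm of the image of a function and applying Schur's test, we obtain $\|e^{im\varphi_u(\xi+\eta)}\|_{\op}^2\le Cm^{-n}$. Using this at frequencies $m$ and $2m$ gives
\[
\|T_u\|_{\op}^2\le Cm^{-n},\qquad\|T_u\|_2^2\ge\tfrac12-Cm^{-n/2}.
\]

Each $T_u(\cdot,\eta)$ is $Cm$-Lipschitz. By (P2), it is within $C/L$ of a polynomial of degree at most $k=\lceil Lm\rceil$, for any $L\ge1$. The kernel $G_u$ has the form required in Lemma~\ref{lem:rank}, because $u_d$ is fixed. That lemma and \eqref{eq:local} yield
\[
\frac{\epsilon^2}\beta\ge\frac12-Cm^{-n/2}-\frac C{L^2}-C(Nk+1)m^{-n}.
\]
The left side is smaller than $1/2$. Fixing $L$ large and then taking $m$ large proves the lemma.
\end{proof}

\begin{thm}[Generic hierarchy for analytic generators]\label{thm:analytic}
Assume \textup{(B1)--(B3)}, and let $d\ge3$. For Lebesgue-almost every $\vartheta$, the measure \eqref{eq:rho2} has the following property. For every input distribution with a lower semicontinuous density, every $l\ge2$ and every $0<\epsilon<1/\sqrt2$, there is $c_0>0$ such that
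\[
N_l(f_{l,m},\epsilon)\le C\theta^{-1}m^2\log^4m,\qquad
\min_{1\le j<l}W_j(f_{l,m},\epsilon)\ge c_0m^{d-2}
\]
for all sufficiently large $m$. The constant $C$ depends only on $\phi$. In particular, for every $j<l$,
\[
\frac{N_j(f_{l,m},\epsilon)}{N_l(f_{l,m},\epsilon)}\gtrsim\frac{m^{d-4}}{\log^4m}.
\]
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. Choose $\vartheta$ outside the null set of Lemma~\ref{lem:regular}; this set does not depend on $\mu$. By \eqref{eq:chart}, every sum in the definition of $W_j$ has the form considered in Lemma~\ref{lem:chirp}, with $\Phi=\Phi_j$. Apply that lemma with $P=p_d^{(l-1)}$ for each of the finitely many $j<l$, and recall that $n-1=d-2$.
\end{proof}

\begin{rem}
The theorem covers Gaussian inputs and uniform inputs on a ball or a cube. For compactly supported $\mu$, (P1) and (P2) give $W_1=O(m^{d-1})$, so the exponent $d-2$ is within one of the best possible.

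The targets may also be taken in $\mathcal H^{(l)}$. Each translate of $\phi$ is a uniform limit of local $\nu$-averages of translates. The proof of Lemma~\ref{lem:upper} thus gives an element of $\mathcal H^{(l)}$ uniformly within $2^{1-m}$ of $f_{l,m}$, and this element satisfies the same estimates. In contrast with Theorem~\ref{thm:relu}, the upper bound here uses trained coefficients, whose size we do not control.
\end{rem}

\textbf{Arbitrary bounded generators.} We now drop (B1)--(B3) and assume only that $\phi=K(\cdot,t_+)$ is nonconstant. This includes every generator satisfying (A1) and (A3) of \cite{Tian}.

\begin{lem}\label{lem:plant}
Let $v\ne0$, and let $\mu$ be a distribution on a compact set $X\subset v+v^\perp$. For $f\in L^2(\mu)$ and $\delta>0$, there is a finitely supported $\rho$ with two atoms $z_1,z_2$, each of mass at least $1/3$, such that $f$ is within $\delta$ of $\operatorname{span}\{\psi^{(2)}_{z_1},\psi^{(2)}_{z_2}\}$.
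\end{lem}

\begin{proof}
The function $\phi$ is continuous and is not a polynomial. By the theorem of Leshno, Lin, Pinkus and Schocken \cite{LLPS}, finite sums
\[
g(v+y)=\sum_i\gamma_i\phi(\ip{w_i}y+\beta_i),\qquad w_i\in v^\perp,\quad\gamma_i\ne0,
\]
are dense in $C(X)$. Choose one with $\|f-g\|<\delta$.

The points about which $\phi$ is even cannot fill an interval, since $\phi$ would then have an interval of periods. After a small change in the $\beta_i$, we can therefore choose $\alpha_i$ so that
\[
D_i=\phi(\beta_i+\alpha_i)-\phi(\beta_i-\alpha_i)
\]
is nonzero and has the sign of $\gamma_i$. Let $\rho_1$ be the probability measure with masses proportional to $\gamma_i/D_i$ at the points $(w_i+\alpha_iv/|v|^2,\ \beta_i-\alpha_i,\ t_+)$. Let $g_1$ and $g_2$ be the restrictions to $X$ of $K^{(1)}(0,\cdot)$ and $K^{(1)}(2v,\cdot)$, computed with $\rho_1$. Then $g_2-g_1$ is a positive multiple of $g$.

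Since $\phi^2$ is Lipschitz and nonconstant, there is a point $s_0$ at which $\phi$ is differentiable and $\phi(s_0)\phi'(s_0)\ne0$. Set
\[
z_1=(0,b_1,t_+),\qquad z_2=(2v,b_2,t_+),\qquad\rho_0=\tfrac12(\delta_{z_1}+\delta_{z_2}).
\]
Computed with $\rho_0$, the functions $K^{(1)}(0,\cdot)$ and $K^{(1)}(2v,\cdot)$ are constant on $X$. Their values $c_1,c_2$ are bounded continuous functions of $(b_1,b_2)$. Brouwer's fixed point theorem gives $b_1,b_2$ with $b_i+c_i=s_0$ for $i=1,2$.

For $\rho=(1-\tau)\rho_0+\tau\rho_1$, we now have $\psi^{(2)}_{z_i}=\phi(s_0+\tau(g_i-c_i))$ on $X$. As $\tau\downarrow0$, uniformly on $X$,
\[
\psi^{(2)}_{z_1}\to\phi(s_0),\qquad
\frac{\psi^{(2)}_{z_2}-\psi^{(2)}_{z_1}}\tau\to\phi'(s_0)(g_2-g_1+c_1-c_2).
\]
The function $g$ is a linear combination of these two limits. A sufficiently small $\tau\le1/3$ therefore proves the lemma.
\end{proof}

\begin{thm}[Depth two for every bounded generator]\label{thm:every}
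Let $K$ be bounded and uniformly Lipschitz in its first argument, with some $K(\cdot,t_+)$ nonconstant. Let $n=d-1\ge2$, let $v$ be a unit vector, and let $\mu$ be the law of $v+(\xi+\eta)/2$, where $\B\subset v^\perp$. For every integer $m\ge8n$ there are a finitely supported $\rho$ and $f_2\in\mathcal H^{(2)}$ such that, for all $0<\epsilon\le1/4$,
\[
N_2(f_2,\epsilon)\le\lceil5\log(2/\epsilon)\rceil,\qquad
W_1(f_2,\epsilon)\ge\frac1{100n}\Big(\frac m{2n}\Big)^{n-1}.
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:plant} to $f(v+y)=\sin(m|y|^2)$ with $\delta=1/4$, and let $f_2$ be the resulting combination of two features. Then $f_2\in\mathcal H^{(2)}$ and $\|f_2\|^2\le2$. The trained error is zero once both atoms have been sampled. After $N$ samples, its expected square is therefore at most $4(2/3)^N$, which gives the first estimate. Any approximation to $f_2$ within $1/4$ approximates $f$ within $1/2$. Lemma~\ref{lem:ridge} with $\alpha=1/2$ gives the second estimate.
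\end{proof}

\begin{rem}[The role of the sampling measure]\label{rem:collapse}
Suppose that the generator is bounded and that a competitor may redesign $\rho$ for each target and use arbitrary coefficients. By Lemma~\ref{lem:plant}, two features of depth two then approximate any target on a compact slice whose hyperplane misses the origin. This applies in particular to the targets of Theorem~\ref{thm:relu} for the truncated ReLU. So no hierarchy above depth two on these slices can hold against such a competitor.

Theorems~\ref{thm:relu} and~\ref{thm:analytic} show that, when the inner kernels are fixed, all depths can be separated by a single measure. We do not know whether Theorem~\ref{thm:analytic} survives the addition of an arbitrary component of full support to \eqref{eq:rho2}.
\end{rem}

\end{document}
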